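# The Capacity of Multi-Way Relay Channels over Finite Abelian Groups, and a Converse for Non-Nilpotent Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full data exchange among $L$ users through a relay is studied when every link multiplies its inputs and memoryless noise in a finite group. For every finite abelian group, every $L$ and all noise distributions, the capacity region is shown to equal the cut-set region. The code uses the downlink as feedback. This cannot be avoided in general: if the exponent of the group is not square-free, there is a noise distribution for which two users without feedback fall short of the bound. For every finite group that is not nilpotent, there is a noise distribution for which two users fall short of the bound even with feedback. Non-abelian nilpotent groups are left open.

## I. Introduction

In the multi-way relay channel (MWRC), $L\ge2$ users who cannot hear one another exchange messages through a relay [1]. Its capacity is unknown in general, even for $L=2$.

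Ong, Johnson and Kellett [2], [3] found the capacity when each link is a noisy adder over a finite field. Their strategy, *functional-decode-forward* (FDF), has the relay decode sums of codewords. It meets the cut-set bound without using feedback. The proof needs a capacity-achieving code that is closed under addition, and already for addition modulo 4 such a code need not exist [4], [5]. Codes with weaker closure properties do better but leave a gap. In the modulo-4 example of Heidari and Pradhan [6] they deliver sums at 0.33 bit per channel use, against an upper bound of 0.56.

This paper asks for which groups the theorem of [2] remains true. We prove three results.

1. It holds for every finite abelian group, and so for every modulo-$q$ adder (Theorem 2).
2. For an abelian group whose exponent is not square-free, it fails for two users and some noise if feedback is forbidden (Theorem 3).
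3. For every non-nilpotent finite group, it fails for two users and some noise even with feedback (Theorem 4).

Feedback is known to help in other two-way relay and computation problems [7]–[9]. The difficulty here is that, at the cut-set bound, data may occupy the whole downlink. Every bit fed back must then also be a data bit.

The converses apply to arbitrary relay operations. They use the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [10]. Entropic sumset inequalities have given converses for distributed linear computation in [11], and additive combinatorics has been used to linearize protocols in [12].

Sec. II gives the model and Sec. III the upper bound. Sec. IV constructs nested parity checks, from which Sec. V obtains the capacity for abelian groups. Sec. VI proves the two converses, and Sec. VII compares coding strategies.

## II. Channel Model

Let $G$ be a finite group. Nodes $1,\dots,L$ are the users and node $0$ is the relay. All signals lie in $G$.

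- Uplink: $Y_0=X_1X_2\cdots X_LN_0$.
- Downlink: $Y_i=X_0N_i$, for $1\le i\le L$.

The noise sequences are i.i.d. in time and mutually independent. User $i$ has a uniform message $W_i$ of $nR_i$ bits. The messages $W=(W_1,\dots,W_L)$ are independent of each other and of the noise. We write $X^t=(X[1],\dots,X[t])$.

As in [2], $X_i[t]$ is a function of $(W_i,Y_i^{t-1})$, and $X_0[t]$ is a function of $Y_0^{t-1}$. A code is *without feedback* if each user's inputs depend only on its message. User $i$ must recover $W$ from $(W_i,Y_i^n)$. The *capacity region* is the closure of the set of rate tuples for which the error probability can be made arbitrarily small.

Define
$$C_i=\log|G|-H(N_i),\qquad R_i^c=\sum_{j\ne i}R_j,\qquad R_{\min}=\min_jR_j .$$
Logarithms are to base 2 unless stated otherwise. Abelian groups are written additively, and $[x]_A$ denotes the coset of $x$ modulo a subgroup $A$, taken coordinatewise for a vector.

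## III. A Capacity Upper Bound

The cut-set bound of [2] holds for any group. We include a proof because its steps are needed in Sec. VI.

**Theorem 1.** *Every point of the capacity region satisfies*
$$R_i^c\le\min\{C_0,C_i\},\qquad 1\le i\le L. \tag{1}$$

*Proof of Theorem 1:* Fix $W$ and the noise sequences outside some set of nodes. By induction on time, the outputs and the noise sequences of the nodes in that set determine each other. We call this *noise recovery*.

Let $\Omega=(N_1^n,\dots,N_L^n)$. Fano's inequality gives $nR_i^c\le I(W;Y_i^n|W_i)+o(n)$. Since $Y_i^n$ is a function of $(Y_0^n,\Omega)$, noise recovery gives
$$I(W;Y_i^n|W_i)\le H(Y_0^n|W_i,\Omega)-nH(N_0)\le nC_0. \tag{2}$$
It also gives $H(Y_i^n|W)\ge nH(N_i)$, so
$$I(W;Y_i^n|W_i)\le H(Y_i^n)-H(Y_i^n|W)\le nC_i. \tag{3}$$
This proves (1). ∎

## IV. Nested Parity Checks for the Abelian Adder Channel

In Secs. IV and V, $G$ is abelian, $N=N_0$, and $C_0>0$. (If $C_0=0$, the region (1) is a single point.)

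Call a subgroup *invariant* if every endomorphism of $G$ maps it into itself, and put $\eta(A)=H([N]_A)$. We build a chain $G=A_0>A_1>\dots>A_r=0$ in the manner of a Harder–Narasimhan filtration. Among the invariant subgroups properly contained in $A_{j-1}$, choose $A_j$ to minimize
$$\mu_j=\frac{\eta(A_j)-\eta(A_{j-1})}{\log|A_{j-1}/A_j|}\in[0,1].$$
By minimality, every invariant $D\le A_{j-1}$ satisfies
$$\eta(A_j)-\eta(D)\le\mu_j\log\frac{|D|}{|A_j|}. \tag{4}$$
Taking $D=A_{j+1}$ shows that $\mu_1\le\dots\le\mu_r$. Also,
$$\sum_j\mu_j\log|A_{j-1}/A_j|=H(N). \tag{5}$$

If $\mu_r=1$, the relay can reduce its output modulo $A_{r-1}$. This gives an uplink over a smaller group with the same $C_0$. Our code does not require the uplink and downlink groups to agree, so we may assume $\mu_r<1$.

Fix $\delta>0$ with $\mu_r+3\delta<1$. For large $m$, put $k_0=0$ and $k_j=\lceil m(\mu_j+3\delta)\rceil$. For a $k_r\times m$ matrix $\mathbb M$ whose entries are endomorphisms of $G$, let $\mathbb M_j$ consist of rows $k_{j-1}+1,\dots,k_j$, and let $\mathbb M_{\le j}$ consist of the first $k_j$ rows.

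**Lemma 1.** *As $m\to\infty$, there are matrices $\mathbb M$ with the following properties for $1\le j\le r$.*

*(a) $[N^m]_{A_j}$ can be recovered from $[N^m]_{A_{j-1}}$ and $[\mathbb M_{\le j}N^m]_{A_j}$ with error probability $o(1)$.*

*(b) For any $s\in G^m$, the values $[s]_{A_{j-1}}$ and $[\mathbb M_{\le j}s]_{A_j}$ leave $2^{\nu_j}$ possibilities for $[s]_{A_j}$, where $\sum_j\nu_j\le mC_0+o(m)$.*

*Proof of Lemma 1:* Choose the entries independently and uniformly. As in [4], [5], we classify errors by subgroups. Call $z\in G^m$ typical if, for every invariant $D$, the probability that $[N^m]_D=[z]_D$ lies between $2^{-m(\eta(D)+\delta)}$ and $2^{-m(\eta(D)-\delta)}$. The decoder looks for a unique coset $[z]_{A_j}$, with $z$ typical, that agrees with its two inputs.

Suppose that $N^m$ is typical, which has probability $1-o(1)$. For a wrong candidate with $[z]_{A_{j-1}}=[N^m]_{A_{j-1}}$, let $D$ be the smallest invariant subgroup containing $A_j$ and the entries of $z-N^m$. Then $A_j<D\le A_{j-1}$. By (4), the number of candidates with a given $D$ is at most
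$$2^{m(\eta(A_j)-\eta(D)+2\delta)}\le|D/A_j|^{m\mu_j}2^{2m\delta}.$$
A random row applied to $z-N^m$ is uniform on $D/A_j$ after reduction modulo $A_j$. The candidate therefore passes all checks with probability $|D/A_j|^{-k_j}$. Each $D$ contributes at most $2^{-m\delta}$ to the union bound, so some $\mathbb M$ satisfies (a) for all $j$.

In (b), $2^{\nu_j}$ is the size of the kernel of $\mathbb M_{\le j}$ acting on $(A_{j-1}/A_j)^m$. Given $[N^m]_{A_{j-1}}$, the checks in (a) range over a coset of the image. By (a) and Fano's inequality, the logarithm of the size of the image is at least $m(\eta(A_j)-\eta(A_{j-1}))-o(m)$. Summing over $j$ proves (b). ∎

Every subgroup of a finite abelian group is isomorphic to a quotient of it. We can therefore fix surjective homomorphisms $\phi_l:G\to A_{l-1}$ for $1\le l\le r$. These are endomorphisms of $G$, so
$$\phi_l(A_j)\subseteq A_j\quad\text{for all }l,j. \tag{6}$$

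## V. Functional-Decode-Forward with Feedback

The relay decodes the sum of two users' inputs modulo $A_1$, then modulo $A_2$, and so on. Each layer that it broadcasts is data, and also tells the users the carries into the next layer. The users then send additive shares of that layer's parity checks, in the spirit of Körner and Marton [13].

Over $\mathbb Z_4$, for example, checks on the high bits of one block travel in the low bits of a later block. The high bits of those same symbols carry new data.

### A. Uplink for a Pair of Users

Let users 1 and 2 be active while the others send 0. They transmit $T^r$ blocks of length $m$, indexed by $b\in\{1,\dots,T\}^r$. The index $b_1$ varies fastest, then $b_2$, and so on. Write $X_i(b)$ for the inputs, $S(b)=X_1(b)+X_2(b)$, and $\mathbf e_j$ for the $j$-th unit vector.

A *$j$-slab* is a set of $T^j$ blocks with the same $(b_{j+1},\dots,b_r)$. Each slab is *closed* before any later block is sent. After a $j$-slab is closed, all nodes know $[S(b)]_{A_j}$ for each of its blocks. Closing a $0$-slab requires nothing.

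Let $\sigma_j(x)$ be a fixed representative of $[x]_{A_j}$. Define
$$\begin{aligned}
P_{j,1}(b)&=\mathbb M_j\big(X_1(b)-\sigma_{j-1}(X_1(b))\big),\\
P_{j,2}(b)&=\mathbb M_j\big(X_2(b)+\sigma_{j-1}(X_1(b))-\sigma_{j-1}(S(b))\big).
\end{aligned}$$
Both vectors have entries in $A_{j-1}$. Once the $(j-1)$-slab of $b$ is closed, user 2 knows $[X_1(b)]_{A_{j-1}}$, so each user can compute its own vector. Their sum is
$$P_j(b)=\mathbb M_jS(b)-\mathbb M_j\sigma_{j-1}(S(b)). \tag{7}$$

*Encoding.* In positions $k_{j-1}+1,\dots,k_j$ of block $b$, user $i$ sends symbols whose images under $\phi_j$ form $P_{j,i}(b-\mathbf e_j)$, or form $0$ if $b_j=1$. This is causal, because the $(j-1)$-slab of $b-\mathbf e_j$ is already closed.

The user's data select the preimages and the last $m-k_r$ symbols. By summation by parts and (5), the number of data bits per user and block is
$$m\log|G|-\sum_j(k_j-k_{j-1})\log|A_{j-1}|=m(C_0-3\delta\log|G|)-O(1). \tag{8}$$

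*Closing a $j$-slab.* After all its $(j-1)$-slabs are closed, the nodes take three steps. This is a form of nested backward decoding; compare [14].

1. For each block with $b_j=T$, the users send $P_{j,1}(b)$ and $P_{j,2}(b)$ in turn, using point-to-point codes of rate $C_0/2$. The relay broadcasts $P_j(b)$.

2. The relay treats the blocks of the slab in reverse order. At block $b$ it knows $[P_l(b)]_{A_j}$ for every $l\le j$. If $b_l=T$, this comes from step 1 for the $l$-slab of $b$. Otherwise it comes, by (6), from applying $\phi_l$ to the already decoded $[S(b+\mathbf e_l)]_{A_j}$.

   The relay also knows $[S(b)]_{A_{j-1}}$, so (7) gives $[\mathbb M_{\le j}S(b)]_{A_j}$. Together with the received block, these values give the two inputs of Lemma 1(a). The relay recovers the noise modulo $A_j$, and hence $[S(b)]_{A_j}$.

3. For each block, the relay broadcasts the index of $[S(b)]_{A_j}$ among the $2^{\nu_j}$ possibilities of Lemma 1(b). Every user repeats step 2 with these indices in place of the received blocks.

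For each $j$, step 1 concerns a fraction $1/T$ of all blocks. The protocol therefore takes $mT^r(1+O(1/T))$ uplink uses and broadcasts at most $mT^r(C_0+O(1/T)+o(1))$ bits.

Fix $\epsilon>0$, and choose $\delta$ small and $T$ large. By (8), for all large $k$, a pair can exchange $k$ bits each with at most $(1+\epsilon)k/C_0$ uplink uses and $(1+\epsilon)k$ broadcast bits. The number of rounds does not depend on $k$.

The broadcasts determine every $S(b)$. Any node that knows the data of one member of the pair can compute that member's inputs, subtract them, and read the other member's data.

### B. Rate Splitting and the Downlink

Suppose that (1) holds strictly. We use the rate splitting of [2]. Write $W_i=(W_i',W_i'')$, where $W_i'$ has $nR_{\min}$ bits.

In one *session*, users $i$ and $i+1$ run the pair protocol on $W_i'$ and $W_{i+1}'$, for each $i<L$. Each $W_i''$ is sent to the relay by a point-to-point code of rate $C_0/(1+\epsilon)$ and is then broadcast. Every user obtains all the $W_j'$ by moving along the chain of pairs, starting from its own message.

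For small $\epsilon$, a session needs at most
$$(1+\epsilon)\,n\Big(\sum_jR_j-R_{\min}\Big)\Big/C_0<n$$
uplink uses. Its broadcasts other than $W_i''$ total at most $(1+\epsilon)nR_i^c<nC_i$ bits.

A session has a fixed number $Q$ of rounds, each an uplink phase followed by a broadcast. To keep both links busy, divide time into frames of length $n$ and run $J$ independent sessions. Session $u$ has its $q$-th uplink phase in frame $u+2q$ and its $q$-th broadcast in frame $u+2q+1$. The load on each link in a frame is then at most that of one session.

In each frame, the relay encodes all its broadcasts together with a fresh i.i.d. uniform codebook. As in [2], [15], user $i$ searches only the codewords consistent with its own message. There are at most $2^{(1+\epsilon)nR_i^c}$ of them, so its error probability tends to zero.

For fixed $\delta$, $T$ and $J$, the number of decoding steps is bounded. The probability that a first error occurs at any of them tends to zero as $n\to\infty$, and some deterministic choice of codebooks does as well as the average. The rates are $R_iJ/(J+2Q+1)$, and $J$ is arbitrary.

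### C. The Capacity of the Abelian MWRC

Together with Theorem 1, this proves:

**Theorem 2.** *For every finite abelian group $G$, every $L\ge2$ and all noise distributions, the capacity region of the MWRC over $G$ is the set of nonnegative rate tuples satisfying (1).*

## VI. When the Upper Bound Is Not Achievable

Let $L=2$, let $B$ be a nontrivial subgroup of a finite group $G$, and let $0<\gamma<1$. Give all three links the noise distribution
$$P_N=\gamma\,\mathrm{Unif}(\{1\})+(1-\gamma)\,\mathrm{Unif}(B). \tag{9}$$
The links have the same capacity $C$, so $(C,C)$ satisfies (1). Convolution with $\mathrm{Unif}(B)$ is a projection, so convolution with $P_N$ is invertible.

Write $Y=Y_0$, $N=N_0$ and $S=X_1X_2$. We generate $N[t]$ uniformly on a subgroup $B_t$, where the $B_t$ are i.i.d., equal to $\{1\}$ with probability $\gamma$ and to $B$ otherwise.

*Throughout this section, suppose that a sequence of codes has $n\to\infty$, rates tending to $(C,C)$, and vanishing error probability.* We use three tools.

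*Quotients.* A counterexample over a quotient of $G$ gives one over $G$. Lift each noise distribution uniformly over the cosets of the kernel. The link capacities do not change. Each output is now an output of the quotient channel together with independent randomness, which the receiver could generate itself. Fixing that randomness turns a code over $G$ into a code over the quotient.

*Compactness.* Let $f,g\ge0$ be continuous on a compact set, with $g=0$ wherever $f=0$. For random arguments, $\mathbb Ef\to0$ implies $\mathbb Eg\to0$.

*The polynomial Freiman–Ruzsa theorem* [10, Theorem 1.3]. Let $U_1,U_2$ be independent random elements of a finite abelian group of exponent dividing $q$, and put
$$d=H(U_1+U_2)-\tfrac12H(U_1)-\tfrac12H(U_2). \tag{10}$$
There is a subgroup $\mathcal H$ such that
$$H([U_i]_{\mathcal H})\le c_qd,\qquad \log|\mathcal H|\le H(U_i)+c_qd,\qquad i=1,2, \tag{11}$$
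where $c_q$ depends only on $q$. To obtain this form, apply the cited theorem to $U_1$ and $-U_2$. With $Z$ independent and uniform on $\mathcal H$, it bounds the sum of the two nonnegative terms $H(U_i+Z)-H(Z)$ and $H(U_i+Z)-H(U_i)$ by $c_qd$.

### A. The Relay Must Learn the Product

**Lemma 2.** *The downlink noise $\Omega$ can be fixed to a value for which*
$$H(Y^n|W_i)=n\log|G|-o(n)\quad(i=1,2),\qquad H(S^n|Y^n)=o(n). \tag{12}$$

*Proof of Lemma 2:* Both (2) and (3) are tight up to $o(n)$. Hence $H(Y^n|W_i,\Omega)$ and $H(Y_i^n)$ equal $n\log|G|-o(n)$, while $H(Y_i^n|W)=nH(N)+o(n)$.

Let $Z=(Y_1^n,Y_2^n)$. Noise recovery gives $H(Z|W,N^n)=2nH(N)$, so $I(N^n;W,Z)=o(n)$. Since $(W,Z)$ determines $S^n$,
$$\sum_tI(N[t];S^t,Z)\le I(N^n;S^n,Z)=o(n). \tag{13}$$
Next, $I(Y^n;Z)\ge H(Y_1^n)-nH(N)$, so $H(Y^n|Z)\le nH(N)+o(n)$. By (13), $H(Y^n|S^n,Z)=nH(N)-o(n)$. Therefore
$$\sum_tI(S[t];Y[t]\mid S^{t-1},Z)\le I(S^n;Y^n|Z)=o(n). \tag{14}$$

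Consider the conditional distribution of $(S[t],N[t])$ given $(S^{t-1},Z)$, for uniform $t$. By (13) and Pinsker's inequality, its mean distance from the product of its first marginal and $P_N$ tends to zero. Under such a product, $I(S;SN)=0$ forces $S$ to be constant, because the translates of $P_N$ are distinct. Compactness and (14) give $H(S^n|Z)=o(n)$, and so $H(S^n|Y^n,\Omega)=o(n)$.

The three error terms in (12) are nonnegative, and their averages over $\Omega$ are $o(n)$. Fix a value of $\Omega$ at which their sum is at most its average. ∎

From now on $\Omega$ is fixed. Thus $X_i[t]$ is a function of $(W_i,Y^{t-1})$.

### B. Codes Without Feedback

**Theorem 3.** *Let $G$ be a finite abelian group whose exponent is not square-free. There is a noise distribution, the same on all three links, for which two-user codes without feedback cannot approach $(C,C)$. Feedback therefore strictly enlarges the capacity region of this channel.*

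*Proof of Theorem 3:* Passing to a quotient, take $G=\mathbb Z_{p^2}$ with $p$ prime, and use (9) with $B=pG$. Without feedback, $X_1^n$, $X_2^n$ and $N^n$ are independent. By (12), $H(X_i^n)\ge nC-o(n)$ and $H(S^n)\le nC+o(n)$. So (11) gives a subgroup $\mathcal H\le G^n$ with
$$\log|\mathcal H|\le nC+o(n),\qquad H([S^n]_{\mathcal H})=o(n).$$
By (12), $pS^n=pY^n$ has entropy $n\log p-o(n)$. Hence $\log|p\mathcal H|\ge n\log p-o(n)$. Multiplication by $p$ annihilates $p\mathcal H$, so $|\mathcal H|\ge|p\mathcal H|^2$. This gives $C\ge\log|G|$, a contradiction. The last assertion follows from Theorem 2. ∎

With feedback the input sequences are dependent, and this argument no longer applies. The next two lemmas replace it.

### C. The Inputs Lie on Cosets of Normal Subgroups

Let $\alpha_t$ be the conditional distribution of $X_1[t]$ given $(X_1^{t-1},Y^{t-1})$. Define $\beta_t$ likewise for user 2.

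Given the whole past $(X_1^{t-1},X_2^{t-1},Y^{t-1},B^{t-1})$, the pair $(W_1,W_2)$ is uniform on a product set. Its $i$-th factor consists of the messages that produce $X_i^{t-1}$ in response to $Y^{t-1}$. So, given the whole past, $X_1[t]$ and $X_2[t]$ are independent with distributions $\alpha_t$ and $\beta_t$.

**Lemma 3.** *There are random subgroups $K_t$ and $K_t'$, determined by $\alpha_t$ and $\beta_t$ respectively, such that for uniform $t$,*
$$\Pr\{K_t\ne K_t'\}\to0,\qquad \mathbb E\big|H(\alpha_t)-\log|K_t|\big|\to0$$
*along a subsequence of the codes. Moreover, $K_t$ converges in distribution to a random normal subgroup $K$ with $\mathbb E\log[G:K]=H(N)$.*

*Proof of Lemma 3:* The chain rule and (12) give
$$\begin{aligned}
\sum_t\mathbb EH(\alpha_t)&\ge H(X_1^n,Y^n|W_2)-nH(N)\ge nC-o(n),\\
\sum_tH(S[t]\mid S^{t-1},Y^{t-1})&=H(S^n,Y^n)-nH(N)\le nC+o(n).
\end{aligned} \tag{15}$$
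The first line also holds with the users interchanged. On the other hand,
$$H(\alpha_t),H(\beta_t)\le H(\alpha_t*\beta_t),\qquad \mathbb EH(\alpha_t*\beta_t)\le H(S[t]\mid S^{t-1},Y^{t-1}). \tag{16}$$
Thus all the inequalities in (16) are asymptotically tight on average, and the average of $H(\alpha_t)$ tends to $C$.

Suppose that $H(\alpha*\beta)=H(\alpha)=H(\beta)$. The product is then independent of each factor. So $\beta$ is supported on one coset $Dy$ of the right stabilizer $D$ of $\alpha$, and $|\operatorname{supp}\beta|\le|D|\le|\operatorname{supp}\alpha|$. By symmetry these sizes are equal. Hence $\alpha$, $\beta$ and $\alpha*\beta$ are uniform on $xD$, $Dy$ and $xDy$ for some $x,y$.

Round $\alpha_t$ and $\beta_t$ to nearest uniform distributions on cosets, say on $\mathcal A$ and $\mathcal B$. Put $K_t=\mathcal A\mathcal A^{-1}$ and $K_t'=\mathcal B^{-1}\mathcal B$. By compactness, $\mathbb E|H(\alpha_t)-\log|K_t||\to0$. Also, with probability tending to one, $\mathcal A=xD$, $\mathcal B=Dy$ and $S[t]\in xDy$ for some $x,y,D$. In that case
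$$S[t]^{-1}K_t\,S[t]=K_t'. \tag{17}$$

The coset $xDy$ determines $K_t=xDx^{-1}$ and $K_t'=y^{-1}Dy$. By (16) and Pinsker's inequality, the distribution of $S[t]$ given $(S^{t-1},Y^{t-1})$ is close on average to $\alpha_t*\beta_t$. So $K_t$ and $K_t'$ can be guessed from $(S^{t-1},Y^{t-1})$ with vanishing average error. Fano's inequality and (12) give $H(K^n,K'^n|Y^n)=o(n)$.

Since $K_t$ is a function of $(W_1,Y^{t-1})$,
$$\sum_tH(K_t|K^{t-1},Y^{t-1})\le I(W_1;K^n,Y^n)\le I(W_1;Y^n)+o(n)=o(n).$$
The same holds for $K_t'$. Expanding $H(K^n,K'^n,Y^n)$ in time order now gives
$$\sum_tH(Y[t]\mid K_t,K_t')\ge n\log|G|-o(n).$$

Pass to a subsequence along which $(S[t],K_t,K_t')$ converges in distribution to some $(S,K,K')$. For independent noise $N$, the product $SN$ is uniform given $(K,K')$. Convolution with $P_N$ is invertible, so $S$ is also uniform given $(K,K')$. By (17), $g^{-1}Kg=K'$ for every $g\in G$. Hence $K=K'$ is normal. Finally, $\mathbb E\log|K|=C$. ∎

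### D. An Integrality Constraint

In the rest of Sec. VI, $B\cong\mathbb Z_p^s$ with $p$ prime, and logarithms and entropies are to base $p$.

What the noise hides from the relay is then a vector over $\mathbb F_p$. A channel use with subgroup $K$ has redundancy $\log[G:K]$ with which to reveal it. The next lemma shows that only the integer part of this redundancy is useful.

**Lemma 4.** *The subgroup $K$ of Lemma 3 satisfies $\mathbb E\lfloor\log[G:K]\rfloor\ge(1-\gamma)s$.*

*Proof of Lemma 4:* We construct, for the analysis only, a transcript that keeps the two messages conditionally independent. The construction is modeled on the density-restoring step of lifting theorems [16].

*Step 1: The transcript.* Fix representatives of the left cosets of $B$ and of $\{1\}$. Write
$$X_2[t]=a_tE_2[t],\qquad X_1[t]\,a_t=a_t'E_1[t],$$
where $a_t,a_t'$ are representatives for $B_t$ and $E_i[t]\in B_t$. Then $S[t]=a_t'E_1[t]E_2[t]$. Given $B_t$, the messages and the past, $Y[t]$ is uniform on $a_t'B_t$.

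Regard $U_i=E_i^t$ as an element of the $\mathbb F_p$-vector space $B_1\times\dots\times B_t$. To *open* a space of linear functionals is to append their values on $U_1$ and on $U_2$ to the transcript. At time $t$ we append $B_t,a_t,a_t',Y[t]$, in this order, and then make the openings specified below.

Each entry is computed from earlier entries together with either one message or independent randomness. So $W_1$ and $W_2$ remain independent given the transcript. An entry computed from one message does not change the conditional distribution of the other.

Let $V$ be the space of functionals modulo those already opened. For $\Lambda\le V$, let $h_i(\Lambda)$ be the entropy of the values $U_i|_\Lambda$, given the current value of the transcript. Let $d(\Lambda)$ be the quantity (10) for $U_1|_\Lambda$ and $U_2|_\Lambda$ under the same conditioning. Note that $|h_1(\Lambda)-h_2(\Lambda)|\le2d(\Lambda)$.

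Fix $\lambda\in(0,\frac12)$ so small that $\theta=1-\lambda$ satisfies
$$\theta(\lfloor\log u\rfloor+1)>\log u\quad\text{for all integers }1\le u\le|G|. \tag{18}$$
Implied constants may depend on $G$ and $\lambda$.

In one *round*, choose $\Lambda_i\le V$ to maximize $\theta\dim\Lambda_i-h_i(\Lambda_i)$, for $i=1,2$. Break ties by a fixed rule that prefers $0$. Then open $\Lambda=\Lambda_1+\Lambda_2$. Repeat until $\Lambda=0$, at which point
$$h_i(\Gamma)\ge\theta\dim\Gamma\quad\text{for all }\Gamma\le V,\ i=1,2. \tag{19}$$
For round $k$ at time $t$, put $\ell_{t,k}=\dim\Lambda$ and $\varepsilon_{t,k}=h_1(\Lambda)+h_2(\Lambda)$. Both are zero after the last round.

*Step 2: The openings reveal little entropy.* With $\Pi$ the current transcript, consider
$$\Phi=2H(S^t|\Pi)-H(X_1^t|\Pi)-H(X_2^t|\Pi).$$
It starts at zero and is nonnegative by conditional independence. It changes in three ways.

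- Advancing from $t-1$ to $t$, with $\Pi$ unchanged, adds at most
$$2H(S[t]\mid S^{t-1},Y^{t-1})-\mathbb EH(\alpha_t)-\mathbb EH(\beta_t),$$
because $\Pi$ contains $Y^{t-1}$ and is a function of the whole past. By (15), these terms sum to $o(n)$.

- Appending $B_t$ or $Y[t]$ changes nothing. Given $\Pi$ and $B_t$, appending $(a_t,a_t')$ lowers the entropy of $S^t$ by at least $H(a_t')$. It lowers those of $X_1^t$ and $X_2^t$ by $H(a_t'|a_t)$ and by $H(a_t)=H(a_t'|X_1[t])$, respectively. Both are at most $H(a_t')$, so $\Phi$ does not increase.

- During the rounds, $\Phi=2\mathbb Ed(V)$. Opening $\Lambda$ lowers the entropy of $U_i$ by $h_i(\Lambda)$ on average, and that of $U_1+U_2$ by at least the entropy of $(U_1+U_2)|_\Lambda$. So $\Phi$ falls by at least $2\mathbb Ed(\Lambda)$. This is the fibring inequality of [10].

Hence the sum of $\mathbb Ed(\Lambda)$ over all rounds is $o(n)$. The last argument, applied inside $\Lambda$, also gives $d(\Lambda_i)\le d(\Lambda)$.

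Apply (11) to $U_1|_{\Lambda_i}$ and $U_2|_{\Lambda_i}$, and let $\Gamma\le\Lambda_i$ be the annihilator of $\mathcal H$. By the maximality of $\Lambda_i$,
$$h_i(\Lambda_i)\le h_i(\Gamma)+\theta\dim\mathcal H\le\theta h_i(\Lambda_i)+2c_p\,d(\Lambda_i).$$
Thus $h_i(\Lambda_i)=O(d(\Lambda))$. The other user's entropy on $\Lambda_i$ differs from this by at most $2d(\Lambda)$. Subadditivity gives $\varepsilon_{t,k}=O(d(\Lambda))$, so
$$\sum_{t,k}\mathbb E\varepsilon_{t,k}=o(n). \tag{20}$$

*Step 3: Dimensions in later rounds.* In every round, the maximality of $\Lambda_2$ gives
$$\theta(\dim\Lambda-\dim\Lambda_2)\le h_2(\Lambda). \tag{21}$$
For $\Gamma\ge\Lambda$, the maximality of $\Lambda_1$ gives $h_1(\Gamma)\ge h_1(\Lambda_1)+\theta\dim(\Gamma/\Lambda_1)$. Also $h_1(\Lambda)\le h_1(\Lambda_1)+\dim(\Lambda/\Lambda_1)$. Therefore
$$h_1(\Gamma)-h_1(\Lambda)\ge\theta\dim(\Gamma/\Lambda)-\lambda\dim\Lambda.$$

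The left side is the mean, over user 1's opened values, of $h_1(\Gamma/\Lambda)$ in the next round. The next round's $\Lambda_2$ is independent of those values, so we may take it as $\Gamma/\Lambda$. Adding (21) for the next round yields
$$\theta\,\mathbb E\ell_{t,k+1}\le\lambda\,\mathbb E\ell_{t,k}+\mathbb E\varepsilon_{t,k+1}. \tag{22}$$

*Step 4: The dimension in the first round.* Let $\Pi$ be the transcript at the end of time $t-1$, and put
$$\kappa_t=\log|G|-\mathbb E[H(\alpha_t)\mid\Pi].$$
Condition on the values of $\Pi$, $B_t$ and $a_t$. They determine the first round's $\Lambda_2$. Let $\Gamma$ consist of the functionals in $\Lambda_2$ that do not involve coordinate $t$, and let $j=\dim(\Lambda_2/\Gamma)$.

Given $X_1^{t-1}$, the values $U_1|_{\Lambda_2}$ and $a_t'$ leave at most $|B_t|p^{-j}$ possibilities for $X_1[t]$. Using (19) at time $t-1$ for $\Gamma$, we get
$$H(U_1|_{\Lambda_2},a_t')\ge\theta\dim\Gamma+(\log|G|-\kappa_t)-(\log|B_t|-j).$$
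Subtract $H(a_t')\le\log[G:B_t]$. This gives
$$\theta\dim\Lambda_2\le\kappa_t+\mathbb E[\varepsilon_{t,1}\mid\Pi,B_t,a_t]. \tag{23}$$

Given $\Pi$, $\alpha_t$ and $K_t'$ are independent. Jensen's inequality therefore gives
$$\mathbb E\big|\kappa_t-\log[G:K_t']\big|\le\mathbb E\big|H(\alpha_t)-\log|K_t'|\big|.$$
By Lemma 3, the right side sums to $o(n)$. So (20) and (23) give
$$\theta\dim\Lambda_2\le\log[G:K_t']+\xi_t,\qquad \xi_t\ge0,\quad\sum_t\mathbb E\xi_t=o(n).$$
A dimension is an integer. By (18), it follows that $\dim\Lambda_2\le\lfloor\log[G:K_t']\rfloor+O(\xi_t)$. Using (20) and (21),
$$\sum_t\mathbb E\ell_{t,1}\le n\,\mathbb E\lfloor\log[G:K]\rfloor+o(n). \tag{24}$$

*Step 5: Almost every functional is opened.* For the final transcript $\Pi$, (19) and (12) give
$$\theta\,\mathbb E\dim V\le H(X_1^n|\Pi)\le H(S^n|\Pi)\le H(S^n|Y^n)=o(n).$$
The mean total dimension introduced is $(1-\gamma)sn$. Hence $\sum_{t,k}\mathbb E\ell_{t,k}=(1-\gamma)sn-o(n)$. Summing (22), and using (20) and (24), we obtain
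$$(1-\lambda/\theta)(1-\gamma)s\le\mathbb E\lfloor\log[G:K]\rfloor.$$
The distribution of $K$ does not depend on $\lambda$. Let $\lambda\to0$. ∎

### E. Non-Nilpotent Groups

Lemmas 3 and 4 show that, if $(C,C)$ is in the capacity region, some random normal subgroup $K$ satisfies
$$(1-\gamma)s\le\mathbb E\lfloor\log_p[G:K]\rfloor\le\mathbb E\log_p[G:K]=H(N)\le s. \tag{25}$$

**Theorem 4.** *Let $G$ be a finite group that is not nilpotent. There is a noise distribution, the same on all three links, for which $(C,C)$ lies outside the capacity region of the two-user MWRC over $G$, with feedback allowed.*

*Proof of Theorem 4:* Suppose that (25) can be satisfied for arbitrarily small $\gamma$. Under a limiting distribution of $K$, the variable $\log_p[G:K]$ is an integer with mean $s$. So $G$ has a normal subgroup of index $p^j$ with $j\ge s$. It suffices to choose $B\cong\mathbb Z_p^s$ for which there is no such subgroup.

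Passing to a quotient, assume that every proper quotient of $G$ is nilpotent. Then $G$ has a unique minimal normal subgroup $M$, since otherwise it would embed in a product of nilpotent groups. A normal subgroup of prime-power index is nontrivial, and so contains $M$. It therefore suffices to find $B\cong\mathbb Z_p^s$ with $p^s\nmid|G/M|$.

*Case 1: $M$ is an elementary abelian $p$-group.* Since $G/M$ is nilpotent, the Sylow $p$-subgroup $P$ of $G$ is normal. Its centre is a nontrivial normal subgroup of $G$, and so contains $M$.

Choose a non-normal Sylow subgroup $P'$, with normalizer $D$. Since $MP'$ is normal, the Frattini argument gives $G=MD$. The subgroup $M\cap D$ is normal in $G$, and differs from $M$ because $D\ne G$. Hence $M\cap D=1$.

Now $P\cap D$ is normalized by $D$ and centralized by $M$. It is thus normal in $G$, and it does not contain $M$, so it is trivial. Therefore $p\nmid|D|=|G/M|$, and any $B\le M$ of order $p$ will do.

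*Case 2: $M=F^s$ with $F$ non-abelian simple.* The centralizer of $M$ is normal and does not contain $M$, so it is trivial. Thus $G/M$ embeds in $\operatorname{Out}(M)$, which has order $|\operatorname{Out}(F)|^s\,s!$.

Some prime $p$ divides $|F|$ but not $|\operatorname{Out}(F)|$ [17, Lemma 3.1]; this fact rests on the classification of finite simple groups. Then $M$ contains $\mathbb Z_p^s$, and $p^s\nmid s!$. ∎

## VII. Comparison of Coding Strategies

### A. The Modulo-4 Adder

Take $L=2$ and $G=\mathbb Z_4$. On all links use the noise distribution $(0.06,0.54,0.04,0.36)$ from [6, Example 2]. The first four rates below are those reported in [6] for delivering the sum to the relay without feedback.

| Strategy | Bits per user per channel use |
|---|---|
| Group codes | 0.06 |
| Decoding both messages | 0.28 |
| Transversal group codes | 0.31 |
| Quasi group codes | 0.33 |
| FDF with feedback (capacity, Theorem 2) | 0.56 |

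### B. The Two Groups of Order Six

Let the noise on each link have probabilities $(\frac12,\frac14,\frac14)$ on the subgroup of order 3, with mass $\frac12$ at the identity. This is (9) with $\gamma=\frac14$. Over both $\mathbb Z_6$ and $S_3$, the cut-set bound on the common rate of two users is $\log_26-1.5$ bits.

Over $\mathbb Z_6$ the bound is achievable. The normal subgroups of $S_3$ have indices 1, 2 and 6, so (25) would require $\Pr\{K=1\}\ge\frac34$ and hence $\frac34\log_36\le1$. This is false. The common-rate capacity over $S_3$ is therefore strictly smaller.

### C. Discussion

Among groups whose Sylow subgroups are abelian, the nilpotent ones are exactly the abelian ones. For this class, which includes every group of cube-free order, Theorems 2 and 4 give a complete answer: the cut-set bound is tight for all $L$ and all noise distributions if and only if the group is abelian.

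We have not settled non-abelian nilpotent groups. In a $p$-group every index is a power of $p$, so Lemma 4 gives no obstruction. Theorems 3 and 4 also establish strict gaps without determining their size.
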